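\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lsc}{\Phi_{lsc}^{\R}}
\newcommand{\sub}{\partial_{lsc}^{\R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\title{Lower Complexity Bounds for a class of abstract convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal point and forward-backward algorithms of Bednarczuk, Lorenz and Tran approach the global minimum of an abstract convex function at the rate $O(1/N)$, provided that the iterates are well defined and a stepsize condition holds. We show that this worst-case rate cannot be improved. We consider smooth functions whose tangent planes are global minorants at all points of a set which contains the starting point and is invariant under short gradient and proximal steps. On this class, in every dimension $d\geq 3$, both algorithms with a suitable constant stepsize are optimal up to an absolute constant among all randomized methods that use values, gradients and short proximal steps. For deterministic methods and $d\geq 11N+2$, the lower bound persists when each query reveals the whole abstract subdifferential. In the plane, the optimal rate on the same class is $N^{-2}$ up to logarithmic factors, although Nesterov's method can converge to a nonglobal local minimizer there.
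\end{abstract}

\section{Introduction}

Our goal is to decide whether the globally convergent proximal algorithms of abstract convexity can be accelerated.

Bednarczuk, Lorenz and Tran \cite{BLT} replace the affine minorants of convex analysis by the class $\lsc$ of quadratic functions
\[
\phi(x)=-a\|x\|^2+\langle u,x\rangle+c,\qquad a,c\in\R .
\]
They obtain a proximal point algorithm ($\lsc$-PPA) and a forward-backward algorithm ($\lsc$-FB) whose values tend to the global minimum. The proofs use global minorants only at the iterates, and they yield an error of order $1/N$ after $N$ steps. For smooth convex functions this rate is far from optimal. Nesterov's method \cite{Nes} has an error of order $1/N^2$, and in fixed dimension cutting plane methods converge geometrically \cite{NY}.

We show that both improvements are lost under the hypotheses of \cite{BLT}, even if every minorant met by the two algorithms is affine. To this end we introduce a class $\cA_d(L,R)$ of functions on $\R^d$ with $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. These functions agree with their convex envelope at every point that can be reached from the starting point by short gradient and proximal steps. Both algorithms achieve the error $LR^2/N$ on this class. We determine the best worst-case error attainable with $N$ queries for values, gradients and short proximal steps:
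\begin{itemize}
\item for every $d\geq3$ it is of order $LR^2/N$, also for randomized methods;
\item for $d=2$ it is of order $LR^2/N^2$, up to a factor $\log^2 (N+1)$.
\end{itemize}
For deterministic methods and $d\geq 11N+2$, the order remains $LR^2/N$ if each query also returns the entire $\lsc$-subdifferential. Finally, acceleration can destroy global convergence. Consider a deterministic method which moves in the span of the observed gradients and whose query points have worst-case error $o(1/N)$ on smooth convex functions. We prove that it converges to a nonglobal local minimizer of some function in $\cA_2(L,R)$.

\subsection{Background and state of the art}

For the general theory of abstract convexity we refer to Pallaschke and Rolewicz \cite{PR} and Rubinov \cite{Rub}. D\'iaz Mill\'an and Ugon \cite{DU} studied proximal and mirror descent methods with abstract Bregman distances. Bednarczuk and Tran extended the approach of \cite{BLT} to primal-dual algorithms \cite{BT1} and characterized the abstract proximity operators \cite{BT2}. Conditions imposed only along the path of an algorithm also appear in the work of Zhou et al.\ \cite{Zhou} and of Chaudhry, Monod and Yano \cite{CMY}. We know of no earlier lower bound that matches the rate of the algorithms in \cite{BLT}.

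Gradient descent is known to be optimal on several other nonconvex classes in high dimension. Carmon et al.\ \cite{CDHS} proved this for finding stationary points, and Guille-Escuret et al.\ \cite{GE} under a restricted secant inequality and an upper error bound. Yue, Fang and Lin \cite{YFL} and Masiha, Kiyavash and Thiran \cite{MKT} treated Polyak--\L ojasiewicz conditions. In low dimension, Vavasis \cite{Vav} and Bubeck and Mikulincer \cite{BM} find stationary points on a cube faster than gradient descent does. The recent preprint \cite{D7} proves a randomized lower bound matching gradient descent in nonconvex optimization for $d\geq7$.

None of these classes requires the tangent planes along the trajectory to be global minorants. This requirement is the main difficulty here. A valley which hides the minimizer must be deep enough for its tangent planes to pass below the rest of the graph, and a deep valley of a smooth function is wide and easy to find. Our construction balances these two effects.

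We borrow two techniques. The adaptive choice of directions in Theorem \ref{thm:global} is the resisting oracle of Nemirovski and Yudin \cite{NY}, see also \cite{CDHS}. Sampling along lines which a descent trajectory has to cross, as in Section \ref{sec:plane}, is an idea from \cite{BM}.

\subsection{Notation}

All spaces are Euclidean. We write $t_+=\max\{t,0\}$, and $\mathrm{conv}$ and $\mathrm{bd}$ denote the convex hull and the boundary. A function $g$ is $L$-smooth if its gradient is $L$-Lipschitz. Its tangent plane at $x$ is
\[
\ell_x(y)=g(x)+\langle\nabla g(x),y-x\rangle .
\]
For $0\leq t\leq 1/(2L)$, the proximal point $\prox_{tg}(x)$ is the unique solution $y$ of $y+t\nabla g(y)=x$. By the descent lemma, a nonnegative $L$-smooth function $\psi$ on the whole space satisfies
\begin{equation}\label{eq:nonneg}
\|\nabla\psi\|^2\leq 2L\psi .
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

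\subsection{Outline}

Section \ref{sec:model} recalls the algorithms and defines the function class and the oracles. In Section \ref{sec:family} we construct the hard functions and verify that they belong to the class. Section \ref{sec:lower} contains the lower bounds (Theorems \ref{thm:local} and \ref{thm:global}) and the failure of accelerated methods (Theorem \ref{thm:span}). In Section \ref{sec:plane} we give a nearly optimal algorithm in the plane (Theorem \ref{thm:plane}).

\section{$\lsc$-Subdifferentials and the Oracle Model}\label{sec:model}

\begin{definition}[\cite{PR,Rub}]
The $\lsc$-subdifferential $\sub f(x)$ of $f:\R^d\to(-\infty,+\infty]$ at a point $x$ with $f(x)<+\infty$ is the set of pairs $(a,u)\in\R\times\R^d$ such that
\[
(\forall y\in\R^d)\qquad f(y)-f(x)\geq -a(\|y\|^2-\|x\|^2)+\langle u,y-x\rangle .
\]
\end{definition}

For a differentiable function $g$, the first order condition at $y=x$ gives
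\begin{equation}\label{eq:subsmooth}
\sub g(x)=\big\{(a,\nabla g(x)+2ax):\ g\geq \ell_x-a\|\cdot-x\|^2\big\}.
\end{equation}

Consider the minimization of $f+g$, where $f$ is proper and $\lsc$-convex, that is, a supremum of elements of $\lsc$, and $g$ is $L$-smooth. We combine the parameters $\gamma$ and $a_n$ of \cite{BLT} into the weights $\alpha_n=\frac1{2\gamma}+a_n$. The forward-backward algorithm then reads
\begin{equation}\label{eq:FB}\tag{$\lsc$-FB}
(\alpha_n-\alpha_{n+1},\,2\alpha_nx_n-2\alpha_{n+1}x_{n+1})-(a_n^g,u_n^g)\in\sub f(x_{n+1}),
\end{equation}
where $(a_n^g,u_n^g)\in\sub g(x_n)$. The algorithm ($\lsc$-PPA) is the case $g=0$, $L=0$, $(a_n^g,u_n^g)=(0,0)$.

We call an infinite run \emph{admissible} if $\alpha_n>0$ and $\beta_n:=\alpha_n-a_n^g-L/2>0$ for all $n$. This is the setting of the convergence results \cite[Theorems 4.4 and 5.5]{BLT}. By \cite[Propositions 4.3 and 5.4]{BLT}, for all $y$,
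\[
(f+g)(y)-(f+g)(x_{n+1})\geq\alpha_{n+1}\|y-x_{n+1}\|^2-\alpha_n\|y-x_n\|^2+\beta_n\|x_{n+1}-x_n\|^2 .
\]
The choice $y=x_n$ shows that the values of an admissible run do not increase. Taking for $y$ a minimizer $x^*$ and summing over $n<N$, we get
\begin{equation}\label{eq:rate}
(f+g)(x_N)-\min(f+g)\leq\frac{\alpha_0\|x_0-x^*\|^2}{N}.
\end{equation}

We work with the following class, on which affine minorants suffice.

\begin{definition}\label{def:class}
For $L,R>0$, the class $\cA_d(L,R)$ consists of the $L$-smooth functions $g:\R^d\to\R$ which have a global minimizer of norm at most $R$ and admit a set $\Omega\ni0$ such that, for every $x\in\Omega$,
\begin{itemize}
\item[(A1)] $g\geq\ell_x$ on $\R^d$, that is, $(0,\nabla g(x))\in\sub g(x)$;
\item[(A2)] $x-t\nabla g(x)\in\Omega$ for $0\leq t\leq 1/L$, and $\prox_{tg}(x)\in\Omega$ for $0\leq t\leq1/(2L)$.
\end{itemize}
\end{definition}

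These functions are continuous and bounded below, hence $\lsc$-convex \cite[Proposition 6.3]{Rub}. For a convex function one can take $\Omega=\R^d$.

\begin{proposition}\label{prop:upper}
Let $g\in\cA_d(L,R)$, $x_0=0$, $\alpha\geq L$ and $t=1/(2\alpha)$. Then $x_{n+1}=x_n-t\nabla g(x_n)$ is an admissible run of \eqref{eq:FB} with $f=0$, and $x_{n+1}=\prox_{tg}(x_n)$ is an admissible run of \textup{($\lsc$-PPA)} applied to $g$. Both satisfy $g(x_N)-\min g\leq\alpha R^2/N$.
\end{proposition}

\begin{proof}
By (A2) the iterates stay in $\Omega$. By (A1) the required inclusions hold with $\alpha_n=\alpha$ and $a_n^g=0$. The estimate is \eqref{eq:rate}.
\end{proof}

\begin{definition}
A \emph{query} is a pair $(x,t)\in\R^d\times[0,1/(2L)]$. The \emph{local oracle} returns $y=\prox_{tg}(x)$, $g(y)$ and $\nabla g(y)$. The \emph{subdifferential oracle} returns in addition the set $\sub g(y)$. A deterministic \emph{$N$-query method} knows $d,L,R$, makes at most $N$ adaptive queries and returns an arbitrary point $\hat x$. A randomized method may also depend, measurably, on a random seed.
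\end{definition}

\begin{remark}\label{rem:model}
\
\begin{enumerate}
\item A query with $t=0$ is an ordinary gradient query. Some upper bound on $t$ is necessary, because the proximal subproblem with $t=\infty$ is the original problem.
\item The map $g\mapsto \frac{LR^2}{L'R'^2}\,g(R'\cdot/R)$ takes $\cA_d(L',R')$ onto $\cA_d(L,R)$, and either oracle for one function can be simulated by the same oracle for the other. We may therefore choose $L$ and $R$ freely in the proofs, provided that errors are measured in units of $LR^2$.
\end{enumerate}
\end{remark}

\section{A Family of $\lsc$-Convex Functions}\label{sec:family}

We start from a convex function with a valley along the first coordinate axis. We then cut a narrow side valley, which leaves the axis along a parabola and leads to a lower minimum. A method with short steps is diverted into the side valley. A method with long steps is unlikely to notice it.

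Let $d\geq2$, write $x=(s,z)\in\R\times\R^{d-1}$, and fix $0<\delta\leq10^{-3}$. Put
\[
A(z)=\max_{v\in\R^{d-1}}\Big\{\langle v,z\rangle-\frac\delta2\|v\|^2-\|v\|^3\Big\},\qquad W(s)=\frac12\Big(s-\frac12\Big)_+^2 .
\]
As the conjugate of a $\delta$-strongly convex function, $A$ is convex and $(1/\delta)$-smooth. Dropping one of the two penalty terms gives
\begin{equation}\label{eq:A}
0\leq A(z)\leq\min\Big\{\frac{\|z\|^2}{2\delta},\ \|z\|^{3/2}\Big\}.
\end{equation}
The reference function
\[
g_0(s,z)=\frac12(s-1)^2+W(s)+A(z)
\]
is convex and $(1/\delta)$-smooth. Its minimum $1/16$ is attained at $(3/4,0)$.

The side valley is determined by a number $\tau\in[0,1/4]$ and a unit vector $\omega\in\R^{d-1}$. Let
\[
p=(s-\tau)_+,\qquad q(s)=\frac{p^2}{12},\qquad F(s)=\frac12(s-1)^2-\frac{p^3}{36}.
\]
Then $q$ is convex, $q'=p/6$, $F'=s-1-q$, and $1/2\leq F''\leq1$ for $s\leq3$. We define two nonnegative functions
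\[
E=g_0-F=\frac{p^3}{36}+W(s)+A(z),\qquad Q=\frac{\|z-q(s)\omega\|^2+(s-2)_+^2}{2\delta}.
\]
Our function is a smoothed minimum of $F+E$ and $F+Q$. Fix once and for all a smooth $\chi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Set
\[
H(E,Q)=E+(Q-E)\chi(Q/E)\quad(E>0),\qquad H(0,Q)=0 .
\]
Then $\min\{E,Q\}\leq H\leq E$. Moreover, $H=E$ if $Q\geq E$, and $H=Q$ if $Q\leq E/2$.

\begin{definition}
Let $B=\{(s,z):s<3,\ \|z\|<1\}$. We set $g_{\tau,\omega}=F+H(E,Q)$ on $B$ and $g_{\tau,\omega}=g_0$ outside $B$. The \emph{tube} of $g_{\tau,\omega}$ is the compact set
\[
T_{\tau,\omega}=\{(s,z):\ \tau\leq s\leq5/2,\ \|z\|\leq7/8,\ Q\leq E\}\subset B .
\]
\end{definition}

\begin{lemma}\label{lem:smooth}
The function $g=g_{\tau,\omega}$ coincides with $g_0$ outside $T_{\tau,\omega}$. It is $(K/\delta)$-smooth, where $K\geq1$ is an absolute constant.
\end{lemma}

\begin{proof}
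If $s\leq\tau$, then $E=A\leq Q$ by \eqref{eq:A}. On $B$ we have $q\leq3/4$ and $E\leq\frac34+\frac{25}8+1<5$. At points of $B$ with $s>5/2$ or $\|z\|>7/8$ we have $Q\geq1/(128\delta)>5$. Thus $Q\geq E$ on $B\setminus T_{\tau,\omega}$, which proves the first claim.

On $B$ the gradients of $E$ and $Q$ are $(C/\delta)$-Lipschitz, and
\begin{equation}\label{eq:EQ}
\|\nabla E\|^2+\|\nabla Q\|^2\leq \frac C\delta(E+Q).
\end{equation}
For $E$, this follows from $q^2\leq p^3/36$ and from \eqref{eq:nonneg} applied to $W$ and $A$. For $Q$, it follows by differentiation, since $q'\leq1/2$.

The function $H$ is positively homogeneous of degree one and smooth on the closed quadrant without the origin. Hence its first derivatives are bounded by $C$, and its second derivatives by $C/(E+Q)$. The sum $E+Q$ vanishes exactly on the half-line $Z=\{(s,0):s\leq\tau\}$. By the chain rule and \eqref{eq:EQ}, the gradient of $x\mapsto H(E(x),Q(x))$ is locally Lipschitz on $B\setminus Z$, and its derivative is bounded almost everywhere by
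\[
\frac C\delta+C\,\frac{\|\nabla E\|^2+\|\nabla Q\|^2}{E+Q}\leq\frac{C'}\delta
\]
with an absolute constant $C'$. On $Z$ this gradient exists and vanishes, because $0\leq H\leq E$. It is continuous there by \eqref{eq:EQ}.

Consequently $\nabla g$ is continuous on $\R^d$ and locally $(K/\delta)$-Lipschitz outside $Z$. A segment which is not contained in the axis meets $Z$ at most once, so the Lipschitz estimate holds between its endpoints. By continuity it holds for all pairs of points.
\end{proof}

The next lemma shows that the tangent planes near the floor of the side valley are global minorants.

\begin{lemma}\label{lem:support}
Let $g=g_{\tau,\omega}$ and $x=(s,\zeta\omega)$ with $0\leq s\leq2$ and $\zeta\geq0$. Suppose that $v:=(q(s)-\zeta)/\delta$ satisfies $0\leq v\leq q'(s)$. Then
\begin{equation}\label{eq:grad}
g(x)=F(s)+\frac\delta2v^2,\qquad \nabla g(x)=\big(F'(s)+q'(s)v,\ -v\omega\big),
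\end{equation}
and $g\geq\ell_x$ on $\R^d$.
\end{lemma}

\begin{proof}
Since $\zeta\leq q(s)\leq1/3$, we have $x\in B$. If $p=0$, then $v=0$ and $x\in Z$, so \eqref{eq:grad} follows from the previous proof. If $p>0$, then $E(x)>0$ and
\[
Q(x)=\frac12v\cdot\delta v\leq\frac12q'(s)q(s)=\frac{p^3}{144}\leq\frac{E(x)}4 .
\]
Thus $g=F+Q$ near $x$, which again gives \eqref{eq:grad}.

Let $y=(s+h,z)$ be arbitrary. In the rest of the proof, $p,q,q',F,F'$ without an argument are evaluated at $s$. From \eqref{eq:grad} and $\zeta=q-\delta v$ we obtain
\begin{equation}\label{eq:plane}
\ell_x(y)=F+F'h+v\big(q+q'h-\langle\omega,z\rangle\big)-\frac\delta2v^2 .
\end{equation}
If $y\in B$, the convexity of $F$ and $q$ on $(-\infty,3]$ and Young's inequality give
\[
\ell_x(y)\leq F(s+h)+\frac1{2\delta}\big(q(s+h)-\langle\omega,z\rangle\big)^2\leq F(s+h)+Q(y).
\]

Since $g\geq\min\{g_0,F+Q\}$ on $B$ and $g=g_0$ elsewhere, it remains to prove $\ell_x\leq g_0$. Testing the definition of $A$ with $-v\omega$ gives $-v\langle\omega,z\rangle-\frac\delta2v^2\leq A(z)+v^3$. Moreover,
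\[
F+F'h=\frac12(s+h-1)^2-\frac{h^2}2-\frac{p^3}{36}-qh .
\]
Inserting both relations in \eqref{eq:plane} and using $W\geq0$, we get
\[
\ell_x(y)-g_0(y)\leq-\frac{p^3}{36}+vq+v^3+(vq'-q)h-\frac{h^2}2 .
\]
We have $v\leq p/6$, and so $0\leq vq'\leq q$. Since $p\leq2$, the last two terms together are at most $q^2/2=p^4/288\leq p^3/144$. Therefore
\[
\ell_x(y)-g_0(y)\leq p^3\Big(-\frac1{36}+\frac1{72}+\frac1{216}+\frac1{144}\Big)=-\frac{p^3}{432}\leq0 .\qedhere
\]
\end{proof}

We verify (A2) for an average of several such functions, since this is needed for the subdifferential oracle. Given $(\tau_j,\omega_j)$ for $j=1,\dots,m$, let $g_j=g_{\tau_j,\omega_j}$, with corresponding functions $q_j$ and $F_j$. We define
\begin{equation}\label{eq:G}
G(s,z_1,\dots,z_m)=\frac1m\sum_{j=1}^mg_j(s,z_j)
\end{equation}
on the space $X_m=\R\times(\R^{d-1})^m$ with the Euclidean norm given by $\|x\|^2=s^2+\frac1m\sum_j\|z_j\|^2$.

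\begin{proposition}\label{prop:member}
The function $G$ satisfies Definition \ref{def:class} on $X_m$ with $L=K/\delta$ and $R=3$, and $-2/9\leq\min G\leq0$. In particular, $g_{\tau,\omega}\in\cA_d(K/\delta,3)$ and $-2/9\leq\min g_{\tau,\omega}\leq0$.
\end{proposition}

\begin{proof}
The gradient in $X_m$ is $\nabla G=(\frac1m\sum_j\partial_sg_j,\nabla_zg_1,\dots,\nabla_zg_m)$. By Lemma \ref{lem:smooth} and Jensen's inequality, $G$ is $(K/\delta)$-smooth.

Let $\bar F=\frac1m\sum_jF_j$. We have $\bar F'(0)=-1$, $\bar F'(1)<0<\bar F'(2)$, and $1/2\leq\bar F''\leq1$ on $[0,2]$. Let $s^*\in(1,2)$ be the zero of $\bar F'$ in this interval. To a point $x=(s,\zeta_1\omega_1,\dots,\zeta_m\omega_m)$ we associate the numbers
\[
v_j=\frac{q_j(s)-\zeta_j}\delta,\qquad \sigma=-\bar F'(s)-\frac1m\sum_jq_j'(s)v_j .
\]
Let $\Omega$ be the set of such points with
\[
0\leq s\leq s^*,\qquad\sigma\geq0,\qquad\zeta_j\geq0,\qquad0\leq v_j\leq q_j'(s)\qquad(j=1,\dots,m).
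\]
Then $0\in\Omega$, and on $\Omega$ we have $\sigma\leq1$ and $q_j'\leq1/3$. Averaging Lemma \ref{lem:support} gives (A1), together with
\[
\nabla G(x)=-(\sigma,v_1\omega_1,\dots,v_m\omega_m)\qquad(x\in\Omega).
\]
The point with $s=s^*$ and all $v_j=0$ belongs to $\Omega$, has norm less than $3$ and has zero gradient. By (A1) it is a global minimizer. Its value satisfies $-8/36\leq\bar F(s^*)\leq\bar F(1)\leq0$.

It remains to check (A2). Let $x\in\Omega$ and $0<t\leq\delta$.

\emph{Gradient step.} We mark the quantities associated with $x-t\nabla G(x)$ by a plus sign. We have $s^+=s+t\sigma$ and $\zeta_j^+=\zeta_j+tv_j\geq0$. Since $\sigma\leq-\bar F'(s)\leq s^*-s$, we get $s\leq s^+\leq s^*$. Further,
\[
\delta v_j^+=(\delta-t)v_j+q_j(s^+)-q_j(s),\qquad0\leq q_j(s^+)-q_j(s)\leq t\sigma q_j'(s^+).
\]
Hence $0\leq v_j^+\leq q_j'(s^+)$ and $v_j^+-v_j\leq t\sigma/(3\delta)$. As $q_j'$ is $(1/6)$-Lipschitz,
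\[
q_j'(s^+)v_j^+-q_j'(s)v_j\leq\frac{t\sigma}{9\delta}+\frac{t\sigma}{18}.
\]
It follows that $\sigma^+\geq\sigma\big(1-t-\frac t{9\delta}-\frac t{18}\big)\geq0$. Thus $x-t\nabla G(x)\in\Omega$.

\emph{Proximal step.} For $r\in[s,s^*]$ put
\[
\tilde v_j(r)=\frac{\delta v_j+q_j(r)-q_j(s)}{\delta+t}\geq0,\qquad \tilde\zeta_j(r)=\zeta_j+t\tilde v_j(r)\geq0 .
\]
Then $q_j(r)-\tilde\zeta_j(r)=\delta\tilde v_j(r)$. So the numbers associated with the point $y(r)=(r,\tilde\zeta_1(r)\omega_1,\dots,\tilde\zeta_m(r)\omega_m)$ are $\tilde v_j(r)$ and
\[
\tilde\sigma(r)=-\bar F'(r)-\frac1m\sum_jq_j'(r)\tilde v_j(r)\leq1 .
\]
We have $\tilde\sigma(s)\geq\sigma\geq0$ and $\tilde\sigma(s^*)\leq0$. By the intermediate value theorem, there is $r\in[s,s^*]$ with $r=s+t\tilde\sigma(r)$. For this $r$ we have $\tilde\sigma(r)\geq0$ and $q_j(r)-q_j(s)\leq tq_j'(r)$, so $\tilde v_j(r)\leq q_j'(r)$. Hence $y(r)\in\Omega$ and $y(r)+t\nabla G(y(r))=x$. For $t\leq1/(2L)$ this means that $y(r)=\prox_{tG}(x)$.
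\end{proof}

\section{Lower Bounds for $\lsc$-Proximal Algorithms}\label{sec:lower}

\subsection{Auxiliary Result}

We choose $\tau$ uniformly in $[0,1/4]$. If $d\geq3$, we choose $\omega$ independently and uniformly on the unit circle of a fixed two-dimensional subspace of $\R^{d-1}$. If $d=2$, we take $\omega=1$. Let $C_0=8\cdot24^2$.

\begin{lemma}\label{lem:hit}
The following hold.
\begin{itemize}
\item[(i)] If $(s,0)\in T_{\tau,\omega}$, then $\tau\leq s\leq\tau+C_0\delta$.
\item[(ii)] There is an absolute constant $C_1\geq10^3$ such that, for every $x\in\R^d$,
\[
\mathbb P(x\in T_{\tau,\omega})\leq\begin{cases}C_1\delta&\text{if }d\geq3,\\ C_1\sqrt\delta&\text{if }d=2.\end{cases}
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $x=(s,z)\in T_{\tau,\omega}$, so that $p=s-\tau$. Put $\rho=\|z\|\leq1$ and $\mu=\max\{p,\sqrt\rho\}$. If $W(s)>0$, then $p\geq1/4$ and $W(s)\leq p^2/2\leq2p^3$. Together with \eqref{eq:A}, this gives $E\leq4\mu^3$. Since $Q\leq E$,
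\[
\|z-q\omega\|^2\leq8\delta\mu^3 .
\]
Suppose that $p>C_0\delta$. Then $|\rho-p^2/12|\leq\|z-q\omega\|\leq\mu^2/24$. This is impossible if $\rho\geq p^2$. Hence $\mu=p$ and $p^2/24\leq\rho\leq p^2/8$. In particular $\rho>0$, which proves (i), and
\begin{equation}\label{eq:event}
p\geq\sqrt{8\rho},\qquad\|z-q\omega\|^2\leq w^2:=8\delta(24\rho)^{3/2}.
\end{equation}

Now fix $x$. The event $0\leq s-\tau\leq C_0\delta$ has probability at most $4C_0\delta$. It remains to bound the probability of \eqref{eq:event} for $0<\rho\leq1$. On $\{p>0\}$, the random variable $q=p^2/12$ has density at most $4/q'=24/p$.

If $d\geq3$, the random point $q\omega$ therefore has, away from the origin, a planar density of at most
\[
\frac{24}{p}\cdot\frac1{2\pi q}=\frac{144}{\pi p^3}.
\]
A ball of radius $w$ meets the plane in a set of area at most $\pi w^2$. So \eqref{eq:event} has probability at most $144\,w^2/(8\rho)^{3/2}=1152\cdot3^{3/2}\delta$.

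If $d=2$, it has probability at most $48w/\sqrt{8\rho}\leq C\rho^{1/4}\sqrt\delta\leq C\sqrt\delta$.
\end{proof}

\subsection{Lower Bound for the Local Oracle}

\begin{theorem}\label{thm:local}
There is an absolute constant $c>0$ with the following property. Let $d\geq2$, $N\geq1$ and $L,R>0$. For every randomized $N$-query method using the local oracle, there is $g\in\cA_d(L,R)$ such that, with probability at least $1/2$,
\[
g(\hat x)-\min g\geq\begin{cases}c\,LR^2/N&\text{if }d\geq3,\\ c\,LR^2/N^2&\text{if }d=2.\end{cases}
\]
\end{theorem}

\begin{proof}
Take $\delta=(4C_1N)^{-1}$ if $d\geq3$, and $\delta=(4C_1N)^{-2}$ if $d=2$. By Remark \ref{rem:model}, we may assume that $L=K/\delta$ and $R=3$.

Fix the seed and run the method on $g_0\in\cA_d(L,R)$. Let $Y$ consist of the points returned by the oracle and the output. This set has at most $N+1$ elements and does not depend on $(\tau,\omega)$. By Lemma \ref{lem:hit}, it is disjoint from $T_{\tau,\omega}$ with probability at least $1-\frac{N+1}{4N}\geq\frac12$.

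In this event, $g=g_{\tau,\omega}$ coincides with $g_0$ near each point of $Y$. If $y\in Y$ solves $y+t\nabla g_0(y)=x$, it is therefore also the unique solution of $y+t\nabla g(y)=x$. By induction, the method receives the same answers for $g$ as for $g_0$ and returns the same point. By Proposition \ref{prop:member}, $g\in\cA_d(L,R)$ and
\[
g(\hat x)-\min g\geq g_0(\hat x)\geq\frac1{16}=\frac{\delta}{144K}\,LR^2 .
\]
By Fubini's theorem, there is a pair $(\tau,\omega)$ for which this holds with probability at least $1/2$ over the seed.
\end{proof}

\begin{remark}
By Proposition \ref{prop:upper}, for $d\geq3$ both ($\lsc$-PPA) and \eqref{eq:FB} with $\alpha_n=L$ are optimal on $\cA_d(L,R)$, up to an absolute constant. Since ($\lsc$-PPA) needs no smoothness, we may take $L=\alpha_0$ for any given $\alpha_0>0$. Thus its bound \eqref{eq:rate} is optimal in all three parameters among methods whose proximal subproblems have weight $1/(2t)\geq\alpha_0$. For \eqref{eq:FB} we make no claim about the dependence on $\alpha_0$ when $\alpha_0/L$ is large.
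\end{remark}

\subsection{Lower Bound for the $\lsc$-Subdifferential Oracle}

With the local oracle, property (A1) is a promise which the method cannot test. The subdifferential oracle tells at each queried point whether the tangent plane is a global minorant and, if it is not, how much curvature is missing. In high dimension this global information does not help deterministic methods.

\begin{theorem}\label{thm:global}
There is an absolute constant $c>0$ with the following property. Let $N\geq1$, $d\geq11N+2$ and $L,R>0$. For every deterministic $N$-query method using the subdifferential oracle, there is $g\in\cA_d(L,R)$ with
\[
g(\hat x)-\min g\geq c\,LR^2/N .
\]
\end{theorem}

\begin{proof}
Let $m=10N$, $\delta=1/(5C_0m)$, $L=K/\delta$ and $R=3$. We form the average \eqref{eq:G} of the planar functions $g_j$ with $\tau_j=j/(4m)$ and $\omega_j=1$. Points of $X_m$ are written $\xi=(\xi_0,\dots,\xi_m)$. The intervals $I_j=[\tau_j,\tau_j+C_0\delta]$ are disjoint. By Lemmas \ref{lem:smooth} and \ref{lem:hit}(i),
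\begin{equation}\label{eq:hidden}
s\notin I_j\quad\Longrightarrow\quad\partial_zg_j(s,0)=0\ \text{ and }\ g_j(s,0)\geq1/16 .
\end{equation}

For orthonormal vectors $u_1,\dots,u_m\in\R^{d-1}$ define $\Pi:\R^d\to X_m$ by
\[
\Pi(s,z)=\big(s,\sqrt m\langle u_1,z\rangle,\dots,\sqrt m\langle u_m,z\rangle\big).
\]
Its adjoint $\Pi^*\xi=(\xi_0,m^{-1/2}\sum_j\xi_ju_j)$ is an isometry, and $\Pi\Pi^*$ is the identity. Let $g=G\circ\Pi$. For a query $(x,t)$ put $\eta=\prox_{tG}(\Pi x)$. The point $y=\prox_{tg}(x)$ satisfies
\begin{equation}\label{eq:answer}
y=x-t\,\Pi^*\nabla G(\eta),\qquad g(y)=G(\eta),\qquad\nabla g(y)=\Pi^*\nabla G(\eta).
\end{equation}
By Proposition \ref{prop:member}, $g\in\cA_d(L,R)$, with the invariant set $\Pi^*\Omega$.

The function $g$ is constant along the nontrivial kernel of $\Pi$. So a coefficient $a$ occurs in \eqref{eq:subsmooth} for $g$ at $y$ if and only if $a\geq0$ and $a$ occurs for $G$ at $\eta$. Hence the whole answer of the oracle is determined by the query, by $\eta$, and by those $u_j$ for which the $j$-th component of $\nabla G(\eta)$ is nonzero.

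We choose the vectors $u_j$ while the method runs. Let $J$ be the set of indices for which this has been done, initially empty. Each new vector will be orthogonal to the earlier ones and to the $z$-parts of all queries made up to that moment, including the current one. For a query $((s,z),t)$, the point $\xi=\Pi(s,z)$ is then already known, and $\xi_j=0$ for $j\notin J$. The components of $\eta=\prox_{tG}(\xi)$ satisfy
\[
\eta_j+t\,\partial_zg_j(\eta_0,\eta_j)=\xi_j\qquad(j=1,\dots,m),
\]
and the left-hand side is strictly increasing in $\eta_j$. If $j\notin J$ and $\eta_0\notin I_j$, then \eqref{eq:hidden} gives $\eta_j=0$ and $\partial_zg_j(\eta_0,\eta_j)=0$. At most one index $j\notin J$ has $\eta_0\in I_j$. If there is one, we choose $u_j$ and add $j$ to $J$. We can then answer the query.

When the method stops, $|J|\leq N$. We choose the remaining vectors orthogonal also to the $z$-part of the output $\hat x=(\hat s,\hat z)$. All choices are possible because $d-1\geq m+N+1$, and all answers are correct for the resulting $g$.

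At most $N+1\leq m/5$ indices satisfy $j\in J$ or $\hat s\in I_j$. For these we use $g_j\geq-2/9$, and for the others \eqref{eq:hidden}. Since $\min g\leq0$,
\[
g(\hat x)-\min g\geq\frac45\cdot\frac1{16}-\frac15\cdot\frac29=\frac1{180}=\frac{\delta}{1620K}\,LR^2 .\qedhere
\]
\end{proof}

\subsection{Accelerated Methods}

The previous theorems concern a fixed number of queries. For methods of momentum type the loss is permanent, already in the plane.

\begin{theorem}\label{thm:span}
Let $L,R>0$. Consider a deterministic method which evaluates $g$ and $\nabla g$ at points $y_0=0,y_1,y_2,\dots$ in $\R^2$, where $y_n$ is chosen from the earlier answers and lies in the span of $\nabla g(y_0),\dots,\nabla g(y_{n-1})$. Suppose that there is a sequence $\varepsilon_n=o(1/n)$ such that
\[
g(y_n)-\min g\leq\varepsilon_nLR^2
\]
for all $n$ and all convex $g\in\cA_2(L,R)$. Then there is $g\in\cA_2(L,R)$ for which $(y_n)$ converges to a local minimizer that is not global.
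\end{theorem}

\begin{proof}
Let $\delta\leq1/(4C_0)$, rescale so that $L=K/\delta$ and $R=3$, and run the method on $g_0$. Since $\nabla A(0)=0$, all points have the form $y_n=(s_n,0)$. Their values tend to $\min g_0$, so $s_n\to3/4$.

If $s_n\leq1/2$, then $g_0(y_n)-\min g_0\geq1/16$, and hence $\varepsilon_n\geq\delta/(144K)$. Since $\varepsilon_n=o(1/n)$, the number of such indices is $o(1/\delta)$ as $\delta\to0$. By Lemma \ref{lem:hit}(i), $y_n\in T_{\tau,1}$ implies $s_n\leq1/2$ and $\tau\in[s_n-C_0\delta,s_n]$. The set of $\tau$ whose tube contains some $y_n$ therefore has measure $o(1)$.

For small $\delta$ we can thus choose $\tau\in[0,1/4]$ outside this set. The method generates the same sequence for $g=g_{\tau,1}$ as for $g_0$. The limit $(3/4,0)$ is not in $T_{\tau,1}$, so it is a local minimizer of $g$. Its value is $1/16>0\geq\min g$.
\end{proof}

\begin{example}
Kim and Fessler \cite[Theorem 1]{KF} proved that, for convex $L$-smooth $g$, the points at which Nesterov's method evaluates gradients satisfy $g(y_n)-\min g\leq2L\|y_0-x^*\|^2/(n+2)^2$. Theorem \ref{thm:span} therefore gives a smooth function of two variables on which Nesterov's method converges to a nonglobal local minimizer. From the same starting point, the runs in Proposition \ref{prop:upper} approach the global minimum for every constant weight $\alpha\geq L$.
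\end{example}

\section{A Faster Algorithm in the Plane}\label{sec:plane}

We now show that the planar bound of Theorem \ref{thm:local} is sharp up to a logarithmic factor. In particular, the rate $1/N$ is not optimal on $\cA_2(L,R)$. By Remark \ref{rem:model} we take $L=R=1$.

The algorithm does not compute the gradient trajectory. It uses the fact that, by (A1), the trajectory passes close to the boundary of the convex hull of the best points found so far. It then samples grid lines, which are more widely spaced the farther they are from this boundary.

For $h=2^{-i}$ and $\lambda\in\{h,2h,4h,\dots,1\}$, let $\Gamma(h,\lambda)$ be the set of points of $h\Z^2$ which have at least one coordinate in $\lambda\Z$.

\begin{algorithm}[H]
\caption{Convex hull search on $\cA_2(1,1)$}\label{alg:plane}
\begin{enumerate}
\item \textbf{Initialize:} $\Sigma_0=\{0\}$.
\item \textbf{For $i\geq1$, with $h=2^{-i}$, update}
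\begin{itemize}
\item $S_i=\bigcup_{\lambda\in\{h,2h,4h,\dots,1\}}\big\{y\in\Gamma(h,\lambda):\ \|y\|\leq3,\ \dist(y,\Sigma_{i-1})\leq400\lambda\big\}$
\item Evaluate $g$ on $S_i$ and pick a point $\hat x_i\in S_i$ with the smallest value
\item $P_i=\mathrm{conv}\{y\in S_i:\ g(y)\leq g(\hat x_i)+3h^2\}$ and $\Sigma_i=\mathrm{bd}\,P_i\cup\{0\}$
\end{itemize}
\end{enumerate}
\end{algorithm}

The algorithm uses only differences of values, so in its analysis we may assume that $\min g=0$. Let $x^*$ be a minimizer with $\|x^*\|\leq1$, and put
\[
x_0=0,\qquad x_{n+1}=x_n-\nabla g(x_n),\qquad e_n=g(x_n),\qquad\sigma_n=\|\nabla g(x_n)\| .
\]

\begin{lemma}\label{lem:traj}
Let $g\in\cA_2(1,1)$ with $\min g=0$. The following hold.
\begin{itemize}
\item[(i)] The function $\sqrt{2g}$ is $1$-Lipschitz.
\item[(ii)] $\sigma_{n+1}\leq\sigma_n$ and $\sigma_n^2/2\leq e_n-e_{n+1}\leq\sigma_n^2$.
\item[(iii)] $\|x_n-x^*\|\leq1$, $e_n\leq\sigma_n$ and $e_n\to0$.
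\item[(iv)] For all $y\in\R^2$, $\langle\nabla g(x_n),y-x_{n+1}\rangle\leq g(y)+\sigma_n\sqrt{2g(y)}$.
\end{itemize}
\end{lemma}

\begin{proof}
The descent lemma and \eqref{eq:nonneg} give $2g(y')\leq(\sqrt{2g(y)}+\|y'-y\|)^2$, which is (i). Since $x_n\in\Omega$, we can apply \eqref{eq:nonneg} to $g-\ell_{x_n}$ and obtain
\begin{equation}\label{eq:coco}
g(y)\geq\ell_{x_n}(y)+\frac12\|\nabla g(y)-\nabla g(x_n)\|^2 .
\end{equation}
Add this inequality at $y=x_{n+1}$ to the one with the two points exchanged. The result is $\langle\nabla g(x_n)-\nabla g(x_{n+1}),\nabla g(x_{n+1})\rangle\geq0$, and so $\sigma_{n+1}\leq\sigma_n$. The two bounds on $e_n-e_{n+1}$ follow from the descent lemma and from (A1).

Taking $y=x^*$ in \eqref{eq:coco} yields $\langle\nabla g(x_n),x_n-x^*\rangle\geq e_n+\sigma_n^2/2$. Hence $\|x_{n+1}-x^*\|^2\leq\|x_n-x^*\|^2-2e_n$. These two inequalities imply (iii).

Finally, by \eqref{eq:coco},
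\[
\langle\nabla g(x_n),y-x_{n+1}\rangle\leq g(y)-e_n+\frac{\sigma_n^2}2+\sigma_n\|\nabla g(y)\| ,
\]
and (iv) follows from \eqref{eq:nonneg} at $x_n$ and at $y$.
\end{proof}

\begin{theorem}\label{thm:plane}
For $g\in\cA_2(1,1)$ and $i\geq1$, Algorithm \ref{alg:plane} satisfies
\[
g(\hat x_i)-\min g\leq3\cdot4^{-i},\qquad|S_i|\leq C(i+1)2^i .
\]
Consequently, for $0<\varepsilon\leq LR^2/2$, a deterministic method finds a point with error at most $\varepsilon$ for every $g\in\cA_2(L,R)$, using at most $C\sqrt{LR^2/\varepsilon}\,\log(LR^2/\varepsilon)$ function values.
\end{theorem}

\begin{proof}
The set $\Sigma_{i-1}$ consists of the origin and, for $i\geq2$, the boundary of a convex subset of the disc of radius $3$. This boundary has length at most $6\pi$. Hence the $400\lambda$-neighborhood of $\Sigma_{i-1}$ meets at most $C/\lambda$ closed cells of the lattice $\lambda\Z^2$. Each cell contains $4\lambda/h$ points of $\Gamma(h,\lambda)$. Summing over the $i+1$ values of $\lambda$ gives the bound on $|S_i|$.

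For $i\geq0$, let $n_i$ be the first index with $e_{n_i}\leq4^{-i}$. Define
\[
r_i=2^{-i}\quad\text{if }n_i=0,\qquad r_i=\max\{2^{-i},\,4^{-i}/\sigma_{n_i-1}\}\quad\text{if }n_i\geq1 .
\]
In the second case $\sigma_{n_i-1}\geq e_{n_i-1}>4^{-i}$, so always $r_i\leq1$. Since $(\sigma_n)$ does not increase, $r_{i-1}\leq4r_i$. We prove the error bound by induction, together with
\begin{equation}\label{eq:inv}
\dist(x_{n_i},\Sigma_i)\leq10r_i .
\end{equation}
Inequality \eqref{eq:inv} holds whenever $n_i=0$. In particular it holds for $i=0$, because $e_0\leq1/2$.

Assume \eqref{eq:inv} for $i-1$, and write $h=2^{-i}$, $n=n_i$, $n'=n_{i-1}$ and $r=r_i$. If $n>n'$, Lemma \ref{lem:traj}(ii) gives
\[
\|x_n-x_{n'}\|\leq\sum_{k=n'}^{n-1}\frac{\sigma_k^2}{\sigma_{n-1}}\leq\frac{2e_{n'}}{\sigma_{n-1}}\leq8r .
\]
So in all cases $\dist(x_n,\Sigma_{i-1})\leq48r$. We claim that there are $\lambda\in\{h,2h,4h,\dots,1\}$ and $\bar y\in\Gamma(h,\lambda)$ such that
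\begin{equation}\label{eq:claim}
r\leq8\lambda,\qquad\|\bar y-x_n\|\leq r,\qquad\|\bar y-x_k\|\leq h\ \text{ for some }k\geq n .
\end{equation}
\begin{itemize}
\item If $r\leq8h$, take $\lambda=h$ and let $\bar y$ be a point of $h\Z^2$ nearest to $x_n$.
\item If $r>8h$, then $n\geq1$ and $\sigma_{n-1}=h^2/r<h/8$. Thus $e_n\geq e_{n-1}-\sigma_{n-1}^2>\frac{63}{64}h^2$. By (A1), $\|x_k-x_n\|\geq(e_n-e_k)/\sigma_{n-1}$, which exceeds $3r/4$ for large $k$. Choose the power of two $\lambda$ with $r/4<\lambda\leq r/2$. A cell of $\lambda\Z^2$ containing $x_n$ has diameter less than $3r/4$, so the polygonal line through $x_n,x_{n+1},\dots$ meets its boundary. The segments of this line have length at most $h/8$. The points of $\Gamma(h,\lambda)$ on the boundary of the cell have spacing $h$, so one of them satisfies \eqref{eq:claim}.
\end{itemize}
From \eqref{eq:claim} we get $\|\bar y\|\leq3$ and $\dist(\bar y,\Sigma_{i-1})\leq49r\leq400\lambda$. Hence $\bar y\in S_i$. By Lemma \ref{lem:traj}(i),
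\[
g(\hat x_i)\leq g(\bar y)\leq\frac12(\sqrt2+1)^2h^2\leq3h^2 .
\]
This is the error bound. Since $g(\hat x_i)\geq0$, it also shows that $\bar y\in P_i$.

It remains to prove \eqref{eq:inv} when $n\geq1$. If $x_n\notin P_i$, then $\dist(x_n,\mathrm{bd}\,P_i)\leq\|x_n-\bar y\|\leq r$. Suppose that $x_n\in P_i$, and let $\nu=\nabla g(x_{n-1})/\sigma_{n-1}$. The points which generate $P_i$ have values at most $6h^2$. By Lemma \ref{lem:traj}(iv), they, and hence all $y\in P_i$, satisfy
\[
\langle\nu,y-x_n\rangle\leq\frac{6h^2}{\sigma_{n-1}}+\sqrt{12}\,h\leq10r .
\]
The ray from $x_n$ in the direction $\nu$ therefore meets $\mathrm{bd}\,P_i$ within distance $10r$. This completes the induction.

For the last assertion, rescale and stop at the first $i$ with $3\cdot4^{-i}\leq\varepsilon/(LR^2)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:plane} uses the affine minorants in (A1). It makes no statement about planar problems whose admissible runs need positive coefficients $a_n^g$. We do not know whether the logarithm can be removed.
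\end{remark}

\end{document}
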